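\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\MD}{\mathit{MD}}
\newcommand{\SM}{\mathit{SM}^{*}}
\newcommand{\SQ}{\tau\text{-}\mathit{SQ}\text{-}\mathit{MD}^{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Safe Delegation: How Many Active Voters Does It Take\\ to Resist Sybil Proxies?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delegation lets a few active voters speak for a large community, but it also lets sybils collect the votes of honest members. Meir, Shahaf, Shapiro and Talmon showed that on a line this danger does not materialize. We ask how many active honest voters are needed elsewhere, and answer the question for all median domains, including trees, multiple referenda and $\mathbb R^d$ with the $\ell_1$ distance. We assume that the active honest voters are a uniform sample, that passive voters delegate to the nearest ballot or to the status quo, and that mechanisms are anonymous.

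For a sybil fraction $\sigma<1/3$ and a large electorate, safety and liveness with constant error require $\Theta(1+\sigma\gamma/(1-3\sigma))$ active honest voters, and this many suffice. Here $\gamma$ is a kissing-type number of the domain. For large $\gamma$ we locate the leading constant between two explicit values, within a factor $e$ of each other, and show that trees attain both. When $\gamma$ is at least the size $n$ of the electorate, as happens with $O(\log n)$ binary issues, delegation does not improve the turnout threshold of any mechanism. A second geometric parameter governs mechanisms that must also adopt every change on which the honest voters agree. Among those, for fixed $\sigma$, the status quo enforcing median is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

An online community that votes on changes to its status quo has to cope with fake identities (\emph{sybils}) and with low turnout. Meir, Shahaf, Shapiro and Talmon~\cite{MSST} ask for two guarantees. \emph{Safety} forbids changes that the honest population would not have chosen, and \emph{liveness} lets a united honest population have its way. With a fraction $\sigma$ of sybils and a fraction $\mu$ of randomly chosen abstainers, they obtain both when $3\sigma+\mu<1$. In an electorate of size $n$ this calls for more than $2\sigma n$ active honest voters.

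They also show how to dispense with turnout. If the alternatives lie on a line and passive voters delegate to the nearest active voter, then $3\sigma<1$ is enough, and the number of active honest voters need not grow with $n$. This holds although almost all available proxies may be sybils.

\paragraph{Stolen delegations}
Outside the line, a sybil can be closer to many honest voters than they are to one another, while disagreeing with all of them on the same issue. It then inherits their votes. We therefore ask for the \emph{quorum} of a domain: how many active honest voters does the best mechanism need when sybils may serve as proxies?

We work in median domains, with random participation, nearest-proxy delegation and anonymous mechanisms. The answer depends on the \emph{lure number} $\gamma$. This is the largest number of voters who oppose a common change, and yet are all closer to one ballot containing that change than to each other or to the status quo. For $\sigma<1/3$, large $n$ and constant error, the quorum is
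\[
\Theta\Bigl(1+\frac{\sigma\gamma}{1-3\sigma}\Bigr),
\]
with absolute constants. Thus delegation replaces the size of the electorate by $\gamma/(1-3\sigma)$. On a line $\gamma\le1$. With $d$ binary issues $\gamma=2^{\Theta(d)}$, and once $\gamma\ge n$ the threshold $3\sigma+\mu=1$ returns, however the delegated votes are used.

\subsection{Related Work}

\paragraph{Sybils}
Safety and liveness relative to a status quo originate with Shahaf, Shapiro and Talmon~\cite{SST}. The closest work to ours is \cite[Section~6]{MSST}, which treats delegation on a line. The model, the supermajority and virtual-vote mechanisms, and the method of confusing an unsafe instance with a live one all come from these two papers. Gersbach, Mamageishvili and Schneider~\cite{GMS} study delegation with misbehaving voters and costly voting. Gersbach, Schneider and Shahkar~\cite{GSS} point out that false identities can be used to attract delegations. These two works are not concerned with the geometry of the domain.

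\paragraph{Proxy voting}
Cohensius et al.~\cite{CMMMO} analyze nearest-proxy delegation to a random sample without an adversary. They find that with many binary issues the weight can concentrate on one voter, which is the effect that our sybils exploit. Later work considers well-placed proxies~\cite{AFVX}, strategic proxies on a line~\cite{BM} and incomplete votes~\cite{AFLMP}. We know of no earlier bound on the quorum against sybil proxies outside the line.

\paragraph{Nearest neighbors}
The lure number is a relative of the constant in Stone's geometric lemma~\cite{Stone} and of the de Groot and Nagata dimensions~\cite{deGroot,CKP}. Points that are nearest to many others are known as hubs~\cite{RNI}, and planting hubs is a known attack on retrieval systems~\cite{ZSJZS}. The function $\psi_-$ in Section~\ref{sec:constant} is the worst-case missing mass of Berend and Kontorovich~\cite{BK}. Our use of Tur\'an's theorem on directed graphs is familiar from bandits with feedback graphs~\cite{ACGMMS}.

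\subsection{Structure of the Paper}
\begin{itemize}
\item Section~\ref{sec:basic} gives the model, two attacks, and the parameters that they suggest.
\item Section~\ref{sec:quorum} determines the quorum up to absolute constants (Theorem~\ref{thm:main}) and shows when delegation does not help (Theorem~\ref{thm:useless}).
\item Section~\ref{sec:constant} finds the best possible bounds on the leading constant (Theorem~\ref{thm:sharp}).
\item Section~\ref{sec:responsive} strengthens liveness and analyzes the status quo enforcing median (Theorem~\ref{thm:resp}).
\item Section~\ref{sec:domains} evaluates the parameters in specific domains, and Section~\ref{sec:discussion} concludes.
\end{itemize}

\paragraph{Main notation}
\begin{center}
\begin{tabular}{|ll|}\hline
$A,\ r$ & Domain and status quo\\
$H,\ S$ & Honest voters and sybils; $h=|H|$, $n=h+|S|$, $|S|\le\sigma n$\\
$H^+$ & Active honest voters; $m=|H^+|$\\
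$w(a)$ & Number of votes, direct or delegated, counted for $a$\\
$\gamma,\ \kappa$ & Lure numbers with one bait and with many baits\\
$Q$ & Quorum\\
$\theta,\ \rho$ & $\theta=(1-3\sigma)/(1-\sigma)$ and $\rho=\sigma/(1-3\sigma)=(1-\theta)/(2\theta)$\\ \hline
\end{tabular}
\end{center}

\section{The Basic Setting: Delegation in Median Domains}\label{sec:basic}

\subsection{Preliminaries}

A (median) \emph{domain} is a set $A$ of at least two finitely supported real vectors that contains $r=0$ and is closed under the coordinate-wise median of three points. Distances are $\ell_1$, so the set $\calB(x,y)$ of points between $x$ and $y$ consists of those that lie between them in every coordinate. Examples are $\mathbb R^d$, grids, and multiple referenda $\{0,1\}^d$. A tree is a domain with one coordinate per edge, which records how much of that edge is used by the path from $r$.

The base rule $\MD$ selects in each coordinate the median closest to $0$.\footnote{The result lies in $A$. The median of an odd number of votes is a composition of ternary medians, and for an even number one adds a vote for $r$. The possibly fractional number $\tau n$ of virtual votes below has the same effect as $2\lfloor(1+\tau)n/2\rfloor+1-n$ whole ones.} A \emph{conservative halfspace} is a set $\{a\in A:a_j\le t\}$ with $t\ge0$, or $\{a\in A:a_j\ge t\}$ with $t\le0$. Its members oppose moving issue $j$ beyond $t$. A \emph{halfspace} is a conservative halfspace or the complement of one.

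\paragraph{Voters and delegation}
Each position $u$ has a fixed strict preference order on $A$, in which nearer points come first and ties are broken arbitrarily. An \emph{instance} gives the positions of $n$ voters, marks at most $\sigma n$ of them as sybils, and says which sybils are active. After the instance is fixed, a uniformly random set $H^+$ of $m\ge1$ honest voters becomes active. Each voter is \emph{counted for} her favorite among $r$ and the positions of the active voters. In particular, an active voter is counted for her own position. We write $w(a)$ for the number of voters counted for $a$, and $w(C)=\sum_{a\in C}w(a)$.

\paragraph{Mechanisms}
The \emph{tally} lists, for each position, its weight and its number of active voters. A \emph{mechanism} maps tallies to $A$. It may be randomized and may depend on $A,\sigma,n$ and $m$. We use two mechanisms based on \cite{MSST}:
\begin{itemize}
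\item The supermajority rule $\SM$ elects $x$ if $w(x)\ge(1-\sigma)n$, and keeps $r$ if there is no such $x$.
\item The status quo enforcing median $\SQ$ adds $\tau n$ virtual votes for $r$ and applies $\MD$ to the weighted votes. Its outcome lies in a conservative halfspace $C$ exactly when
\begin{equation}\label{eq:sq}
w(A\setminus C)\le(1+\tau)n/2 .
\end{equation}
\end{itemize}

\begin{remark}
In \cite{MSST} every sybil is active, whereas we also let a sybil pose as a passive voter. Only Lemma~\ref{lem:attack} uses this option. For mechanisms that depend on the weights alone, its proof works with all sybils active.
\end{remark}

\subsection{Safety, Liveness and the Quorum}

Following \cite{MSST}, an outcome is \emph{safe} if it lies in $\calB(r,\MD(H))$. It is \emph{$\alpha$-safe} if it lies in $\calB(r,\MD(H'))$ for some profile $H'$ with $|H'|\ge h$ and $|H'\setminus H|\le\alpha h$.

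\begin{definition}[Quorum]
A mechanism is \emph{safe} (or $\alpha$-safe) \emph{with error $\eps$} if on every instance its outcome is safe (or $\alpha$-safe) with probability at least $1-\eps$. It is \emph{live with error $\eps$} if, whenever all honest voters share a position, it elects that position with probability at least $1-\eps$. The \emph{quorum} $Q=Q(A,\sigma)$ is the least $m$ such that, for infinitely many $n$, some mechanism is safe and live with error $1/4$.
\end{definition}

Our upper bounds on $Q$ hold for all $n$, and our lower bounds for all sufficiently large $n$. For $\sigma<1/3$ the rule $\SM$ is live with no error, and so is $\SQ$ when $0\le\tau<1-2\sigma$.

\begin{observation}\label{obs:half}
An outcome is safe if and only if it lies in every conservative halfspace that contains at least $h/2$ honest voters. A conservative halfspace that contains at least $(\frac12+\alpha)h$ honest voters contains every $\alpha$-safe outcome.
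\end{observation}
\begin{proof}
The set $\calB(r,z)$ is the intersection of the conservative halfspaces containing $z$. The median of a profile lies in such a halfspace exactly when at least half of the profile does. For the second claim, at most $(\frac12-\alpha)h+\alpha h\le|H'|/2$ members of $H'$ are outside the halfspace.
\end{proof}

\subsection{Lures}

\begin{example}[One bait]\label{ex:rider}
There are $h\ge3$ honest voters and $2h+1$ binary issues. Voter $i$ opposes issues $1$, $2i$ and $2i+1$, and supports the rest. A single active sybil supports everything. Each honest voter is at distance $3$ from the sybil, and at distance at least $4$ from $r$ and from the other honest voters. So all passive voters delegate to the sybil. Whenever $m<(1-\tau)n/2$, the rule $\SQ$ adopts issue~$1$, which no honest voter supports.
\end{example}

\begin{example}[Many baits]\label{ex:plane}
In the plane, place nine honest voters at $(0,2i)$ and one active sybil at $(1,2i)$, for $i=1,\dots,n/10$. A passive voter follows the adjacent sybil unless someone at her own position is active. If $m\le n/90$, then at least $0.9n$ votes are counted for points with first coordinate $1$. For every $\tau<1-2\sigma=0.8$, the rule $\SQ$ changes that coordinate against the wishes of all honest voters.
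\end{example}

\begin{definition}[Lure numbers]
Let $C$ be a halfspace, and let $U\subseteq C$ and $X\subseteq A\setminus C$ be finite. The baits $X$ \emph{lure} $U$ if every $u\in U$ prefers some point of $X$ to all other points of $U$ and, when $r\in C$, to $r$.
\begin{itemize}
\item $\gamma$ is the supremum of $|U|$ over conservative halfspaces $C$ and single baits $X=\{x\}$.
\item $\kappa$ is the supremum of $|U|$ over all halfspaces $C$ and all $X$.
\end{itemize}
\end{definition}

Clearly $\gamma\le\kappa$. Also $\kappa\ge1$, since $\{r\}$ lures any single point of a non-conservative halfspace.

\paragraph{Tools}
We use two standard inequalities. The fraction of $H^+$ that lies in a fixed set exceeds its mean by $t$ with probability at most $e^{-2t^2m}$ (Hoeffding~\cite{Hoeffding}). If changing one of $\ell$ independent draws changes $Z$ by at most $\Delta$, then $Z$ deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/(\ell\Delta^2)}$ (McDiarmid~\cite{McDiarmid}).

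A set of vertices in a directed graph is \emph{independent} if no arc joins two distinct members.

\begin{lemma}\label{lem:turan}
Suppose a directed graph has a loop at every vertex and no independent set of more than $k\ge1$ vertices. Then any $j$ vertices span at least $j(j+1)/(2k)$ arcs. Consequently at most $2kt$ vertices have out-degree at most $t$, and the same holds for in-degree.
\end{lemma}
\begin{proof}
By Tur\'an's theorem, the underlying simple graph on the $j$ vertices has at least $j(j/k-1)/2$ edges. Adding the $j$ loops gives the first claim. If all $j$ vertices have out-degree (or in-degree) at most $t$, then $jt\ge j^2/(2k)$.
\end{proof}

\section{The Optimal Quorum}\label{sec:quorum}

\begin{theorem}\label{thm:main}
Let $0<\sigma<1/3$. If $\gamma=\infty$ then $Q=\infty$. Otherwise $\rho\gamma/2<Q\le196\rho\gamma+36$, and hence
\[
\boxed{\,Q=\Theta\Bigl(1+\frac{\sigma\gamma}{1-3\sigma}\Bigr)\,}
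\]
The upper bound is attained by $\SM$, which is safe with error $2\exp\bigl(-\theta(\lfloor m/2\rfloor-64\rho\gamma)/8\bigr)$.
\end{theorem}

\subsection{Upper Bound}

The sybils may offer a huge number of baits, and an active honest voter may act as one by accident. We first show that it is enough to resist one bait that is fixed in advance.

A \emph{configuration} consists of an honest profile $H$, a conservative halfspace $C$, a point $x\notin C$, and a set $W$ of $c=\lceil h/2\rceil$ honest voters in $C$. Make $\ell$ independent uniform draws from $H$. A member of $W$ is \emph{captured} if she prefers $x$ to $r$ and to the position of every drawn member of $W$. Let $\beta(\ell)$ be the supremum, over all configurations, of the probability that at least $\theta c$ voters are captured. This is nonincreasing in $\ell$.

\begin{lemma}\label{lem:blocks}
For every integer $J\ge2$, the rule $\SM$ is safe with error $J\,\beta(m-\lceil m/J\rceil)$.
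\end{lemma}
\begin{proof}
List $H^+$ in random order and cut the list into $J$ blocks of size at most $\lceil m/J\rceil$. For a block $B$, let $P_B$ consist of $r$ and the positions of $B$ and of the active sybils. Let $x_B$ be the point of $P_B$, if there is one, that more than half of $H$ rank first in $P_B$. It depends only on $B$ and the instance.

Suppose that an unsafe $x$ is elected. Then $x\ne r$ and $w(x)\ge(1-\sigma)n$, and $x\in P_B$ for some block $B$. At most $\sigma n<h/2$ voters are not counted for $x$, and those counted for $x$ rank it first in $P_B$. Hence $x=x_B$.

Now condition on one block $B$, and suppose that $x_B$ exists and is unsafe. By Observation~\ref{obs:half} it is part of a configuration $(H,C,x_B,W)$. We have $\sigma n\le\sigma h/(1-\sigma)\le(1-\theta)c$. So if $x_B$ is elected, at least $\theta c$ members of $W$ are counted for it.

Generate $H^+\setminus B$ by drawing independently and uniformly from $H$ until $m-|B|$ distinct voters outside $B$ have appeared. The first $m-\lceil m/J\rceil$ draws all lie in $H^+$. With respect to these draws, every member of $W$ who is counted for $x_B$ is captured. A union bound over the blocks completes the proof.
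\end{proof}

If $\gamma=0$, nobody can be captured and $\beta=0$. For $\gamma\ge1$, turn a configuration into a directed graph on $W$. There is an arc $v\to u$ unless $v$ prefers $x$ both to $r$ and to the position of $u$. Every vertex has a loop. The members of an independent set of size at least two have distinct positions, which are lured by $x$. So Lemma~\ref{lem:turan} applies with $k=\gamma$, to this graph and to its induced subgraphs.

Call a vertex \emph{exposed} as long as none of its out-neighbors has been drawn. Captured voters are exposed.

\begin{lemma}\label{lem:tail}
$\beta(\ell)\le\exp\bigl(4\gamma(1-\theta)-\theta\ell/8\bigr)$.
\end{lemma}
\begin{proof}
Assume $\gamma\ge1$ and reveal the draws one at a time. Let $y$ be the current number of exposed vertices. Put $\Phi=\exp(-4\gamma\theta c/y)$ if $y\ge\theta c$, and $\Phi=0$ otherwise. No draw increases $\Phi$.

Suppose $y\ge\theta c$. By Lemma~\ref{lem:turan}, at least $y/2$ exposed vertices have more than $y/(4\gamma)$ exposed in-neighbors. The next draw is such a vertex with probability at least $y/(2h)$. In that case $y$ shrinks by a factor of $1-1/(4\gamma)$ or better, so $1/y$ grows by at least $1/(4\gamma y)$. Then $\Phi$ is multiplied by at most $e^{-\theta c/y}\le1-\theta c/(2y)$.

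Each draw therefore multiplies $\mathbb E\Phi$ by at most $1-\theta c/(4h)\le e^{-\theta/8}$. Initially $\Phi=e^{-4\gamma\theta}$, and $\Phi\ge e^{-4\gamma}$ whenever $y\ge\theta c$. Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (upper bound)]
Since $1-\theta=2\theta\rho$, the stated error follows from Lemma~\ref{lem:tail} and Lemma~\ref{lem:blocks} with $J=2$. If $\gamma=0$ then $\beta=0$ and $Q=1$. Otherwise, as $1/\theta=1+2\rho$ and $8\ln8<17$, the error is at most $1/4$ once $\lfloor m/2\rfloor\ge64\rho\gamma+17(1+2\rho)$. This holds for $m=\lceil196\rho\gamma+35\rceil$.
\end{proof}

\subsection{Lower Bound}

A mechanism might try to spot an attack by comparing weights with numbers of active ballots. The next lemma shows that the sybils can hide from every such test, without knowing who will be active.

\begin{lemma}\label{lem:attack}
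Fix $m$, a halfspace $C$, a finite nonempty $X\subseteq A\setminus C$ with $r\in C\cup X$, and a finitely supported distribution $\pi$ on $C\cup X$. Draw $m$ points independently from $\pi$. Let $Y$ be the $\pi$-mass of those points of $C$ whose favorite among $r$, $X$ and the drawn points lies in $C$, and put
\[
q=\Pr\bigl[Y<\sigma/(1-\sigma)\bigr].
\]
Suppose that a mechanism selects a point outside $C$ with probability at least $3/4$ on every $n$-voter instance whose honest voters all lie in $X$. Then it does so with probability at least $3q/4-o(1)$ on some $n$-voter instance with at least $\pi(C)h$ honest voters in $C$. The term $o(1)$ tends to $0$ as $n\to\infty$ and does not depend on the mechanism.
\end{lemma}
\begin{proof}
Take $h=n-\lfloor\sigma n\rfloor$ honest voters and place $h\pi(a)+O(1)$ of them at each point $a$ of the support, rounding so that at least $\pi(C)h$ are in $C$. Let $L=\lceil\sqrt n\rceil$. At each $x\in X$ place $L$ sybils, of whom $Z_x$ are active. The numbers $Z_x$ are independent and uniform in $\{1,\dots,L\}$. The remaining sybils are passive and sit at a point of $X$.

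Every point of $X$ has an active voter, so the weights depend on $H^+$ but not on $Z$. Moreover $w(C)=(1-\sigma)nY+O(1)$, where $Y$ is computed from the positions of $H^+$. These positions range over a fixed finite set, and their law tends to that of $m$ independent draws from $\pi$. So with probability at least $q-o(1)$,
\begin{equation}\label{eq:budget}
w(C)+L|X|\le\sigma n .
\end{equation}

Fix an $H^+$ satisfying \eqref{eq:budget}, and build a second instance with $w(a)$ voters at each $a\in C\cup X$. All voters in $C$ are sybils, and at each point of $C$ as many are active as in the first instance. At each $x\in X$ there are $L$ sybils, of whom an independent uniform number in $\{1,\dots,L\}$ are active. All other voters are honest, and they lie in $X$. By \eqref{eq:budget} the number of sybils is legal.

In the second instance every occupied position is $r$ or has an active sybil. Its weights are therefore $w$, whichever honest voters are active. The two tallies differ only in the numbers of active voters at the points of $X$. In each instance these form a uniform vector in $\{1,\dots,L\}^X$ plus an independent nonnegative shift of total size at most $m$. So the two tallies are within total variation distance $2m/L$.

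Given this $H^+$, the mechanism thus leaves $C$ in the first instance with probability at least $3/4-2m/L$. Average over $H^+$, and then fix the value of $Z$ that is best for the sybils.
\end{proof}

When $C$ is conservative and $X=\{x\}$, liveness supplies the hypothesis of the lemma. If also $\pi(C)\ge1/2$ and $q>1/3$, the conclusion contradicts safety with error $1/4$, by Observation~\ref{obs:half}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
Let $x$ lure a set $U$ of $k$ points in a conservative halfspace, and let $m\le\rho k/2$. It suffices to find $\pi$ with $\pi(C)\ge1/2$ and $q>1/3$. For $b\in[0,1]$, let $\pi_b$ put mass $1/2$ on $x$, mass $b/(2k)$ on each point of $U$, and the rest on $r$.

Let $F$ be the fraction of $U$ that is not drawn. Undrawn points of $U$ favor $x$, so $Y=(1-bF)/2$. As $\sigma/(1-\sigma)=(1-\theta)/2$, we get
\begin{equation}\label{eq:q}
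q=\Pr[bF>\theta].
\end{equation}
If $\theta\ge1/2$, take $b=1$. Then $F\ge1-\rho/2\ge1-(1-\theta)/2>\theta$, so $q=1$. If $\theta<1/2$, take $b=2\theta$. Then $\mathbb E[1-F]\le m\theta/k<1/4$, so $q\ge1/2$ by Markov's inequality.
\end{proof}

\paragraph{Relaxed safety}
Settling for $\alpha$-safety does not remove the dependence on $\gamma$. Let $\pi$ be uniform on $U$ and let $m\le\sigma k$. Then $Y\le\sigma$ and $q=1$. So on some instance a live mechanism makes, with probability at least $3/4-o(1)$, a change that \emph{all} honest voters oppose. Such an outcome is not even $\frac12$-safe.

\subsection{When Delegation Does Not Help}

In a fixed domain with $\gamma<\infty$, Theorem~\ref{thm:main} makes any positive turnout rate sufficient for large $n$, provided that $3\sigma<1$. For $\gamma=\infty$ one might still hope that delegation lowers the required rate. It does not.

\begin{theorem}\label{thm:useless}
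Fix $\sigma>0$ and $\mu\ge0$ with $\phi=1-\sigma-\mu>0$. Let $m=\lceil\phi n\rceil$ and $n\to\infty$.
\begin{itemize}
\item If $3\sigma+\mu<1$, then in every domain a mechanism that ignores delegations is live with no error and safe with error $e^{-\Omega(n)}$.
\item If $3\sigma+\mu>1$, then there is $\alpha>0$ with the following property. In every domain with $\gamma\ge n$, a mechanism that is live with error $\eps$ violates $\alpha$-safety on some instance with probability at least $1-\eps-o(1)$. This holds even if all sybils must be active.
\end{itemize}
\end{theorem}

The first part is the random participation bound of \cite{MSST}. We include a proof because we need it uniformly over domains.

\begin{proof}
Suppose $3\sigma+\mu<1$, that is, $\phi>2\sigma$. Elect $x$ if at most $\sigma n$ active ballots differ from $x$, and otherwise keep $r$. Since $m>2\sigma n$, this is well defined and live. An unsafe position is held by at most half of $H$. Starting from singletons, merge classes of unsafe positions as long as the union is held by at most half of $H$. At most three classes remain. An unsafe winner needs a fraction $1-\sigma/\phi>1/2$ of $H^+$ in its class, and Hoeffding's inequality applies.

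Now suppose $\phi<2\sigma$, and choose $\alpha\in(0,\frac12]$ with $(\frac12+\alpha)\phi<\sigma$. Let $s=\lfloor\sigma n\rfloor$ and $h=n-s$. Let $x$ lure a set $U$ of $\lceil(\frac12+\alpha)h\rceil$ points in a conservative halfspace. Place one honest voter at each point of $U$. Place the other honest voters and $s$ active sybils at $x$. Then $x$ is not $\alpha$-safe, and all passive voters delegate to it.

By Hoeffding's inequality, with probability $1-o(1)$ at most $s$ voters in $U$ are active. The resulting tally is also produced, with certainty, by a second instance. There all honest voters are at $x$, sybils cast the active ballots in $U$, and the remaining sybils are active at $x$. By liveness, the mechanism elects $x$ on this tally with probability at least $1-\eps$.
\end{proof}

\section{The Leading Constant}\label{sec:constant}

How precisely does the lure number determine the quorum? Define
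\[
\psi_+(\lambda)=\int_0^1e^{-\lambda t}\,dt=\frac{1-e^{-\lambda}}{\lambda},
\qquad
\psi_-(\lambda)=\max_{0\le b\le1}be^{-b\lambda}=
\begin{cases}e^{-\lambda}&\lambda\le1,\\ 1/(e\lambda)&\lambda\ge1.\end{cases}
\]
Both functions decrease continuously and strictly from $1$ to $0$. Let $\lambda_\pm$ solve $\psi_\pm(\lambda)=\theta$, or equivalently $3\sigma+(1-\sigma)\psi_\pm(\lambda)=1$.

\begin{theorem}\label{thm:sharp}
Fix $0<\sigma<1/3$. Uniformly over domains with finite $\gamma$, as $\gamma\to\infty$,
\[
\boxed{\,2\lambda_--o(1)\ \le\ Q/\gamma\ \le\ 2\lambda_++o(1)\,}
\]
Each bound is asymptotically attained by a sequence of finite trees, and $\lambda_+\le e\lambda_-$.
\end{theorem}

For example, with $20\%$ sybils the two limits are about $1.39$ and $3.19$.

The upper bound needs a sharper form of Lemma~\ref{lem:tail}. The obstacle is that one draw may protect very many voters, so a bounded-differences inequality does not apply directly. We spend a few draws to remove such vertices.

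\begin{lemma}\label{lem:sharp}
Fix $\lambda>\lambda_+$. If $\ell\ge2\lambda\gamma$, then $\beta(\ell)\to0$ as $\gamma\to\infty$, uniformly over domains.
\end{lemma}
\begin{proof}
Choose $0<\eta<\min\{1,\lambda\}$ with $\psi_+(\lambda-\eta)+4\eta<\theta$. We use two phases, of $\ell_1=\lceil\eta\gamma\rceil$ and $\ell_2=\lceil2(\lambda-\eta)\gamma\rceil$ draws. For large $\gamma$ we have $\ell_1+\ell_2\le\ell$.

\smallskip\noindent\textbf{First phase.}
Call a vertex \emph{heavy} if it currently has more than $\Delta=2h/(\eta^2\gamma)$ exposed in-neighbors. The set of heavy vertices only shrinks. At most $h/\Delta=\eta^2\gamma/2$ draws can be heavy when drawn, since each removes more than $\Delta$ exposed vertices. While more than $\eta h$ vertices are heavy, each draw is heavy with probability above $\eta$. So the probability that more than $\eta h$ heavy vertices remain after this phase is at most $\Pr[\mathrm{Bin}(\ell_1,\eta)\le\eta^2\gamma/2]=o(1)$.

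\smallskip\noindent\textbf{Second phase.}
Condition on a first phase that leaves at most $\eta h$ heavy vertices. Let $W'$ be the set of vertices that are then exposed and not heavy. Let $Z$ count the members of $W'$ none of whose out-neighbors in $W'$ is drawn in the second phase. At the end, at most $Z+\eta h$ vertices are exposed.

Let $d_1\le d_2\le\cdots$ be the out-degrees in the graph induced on $W'$. By Lemma~\ref{lem:turan}, $\sum_{i\le j}(d_i-i/\gamma)\ge0$ for every $j$. The function $f(t)=e^{-\ell_2t/h}$ is convex and decreasing, so
\[
\sum_i\bigl(f(i/\gamma)-f(d_i)\bigr)\ \ge\ \sum_i|f'(d_i)|\,(d_i-i/\gamma)\ \ge\ 0 .
\]
The last step is summation by parts, as $|f'(d_i)|$ is nonincreasing in $i$. Hence
\[
\mathbb EZ\le\sum_if(d_i)\le\int_0^cf(t/\gamma)\,dt=c\,\psi_+\Bigl(\frac{\ell_2c}{\gamma h}\Bigr)\le c\,\psi_+(\lambda-\eta).
\]
Changing one draw changes $Z$ by at most $\Delta$. By McDiarmid's inequality, $Z\le\mathbb EZ+\eta h$ except with probability $\exp(-\eta^6\gamma^2/(2\ell_2))=o(1)$. In that case, since $h\le2c$, at most $c(\psi_+(\lambda-\eta)+4\eta)<\theta c$ vertices are exposed.
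\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Upper bound.}
Given $\lambda>\lambda_+$, fix $\lambda'$ and $J$ with $\lambda_+<\lambda'<\lambda(1-1/J)$. For $m=\lceil2\lambda\gamma\rceil$ and large $\gamma$ we have $m-\lceil m/J\rceil\ge2\lambda'\gamma$. By Lemmas~\ref{lem:blocks} and~\ref{lem:sharp}, $\SM$ is safe with error $o(1)$.

\smallskip\noindent\textbf{Lower bound.}
Let $\lambda<\lambda_-$ and $m\le2\lambda\gamma$. Use $\pi_b$ with $k=\gamma$ and with $b$ attaining $\psi_-(\lambda)$. Then $\mathbb EF=(1-b/(2\gamma))^m\ge e^{-b\lambda}-o(1)$, and changing one draw changes $F$ by at most $1/\gamma$. Since $be^{-b\lambda}>\theta$, McDiarmid's inequality and \eqref{eq:q} give $q=1-o(1)$, uniformly in $m$. Lemma~\ref{lem:attack} yields $Q>2\lambda\gamma$.

\smallskip\noindent\textbf{Spiders attain the upper bound.}
Join a center to a leaf $r$ at distance $1$, to a leaf $x$ at distance $1/2$, and to $k$ legs. Each leg has $k$ vertices, at distances $1,3,\dots,3^{k-1}$ from the center. The set $C=A\setminus\{x\}$ is a conservative halfspace, and $x$ lures the first vertices of the legs. With Proposition~\ref{prop:domains} below, $k\le\gamma\le k+1$.

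Let $\pi$ put mass $1/2$ on $x$ and $1/(2k^2)$ on each leg vertex. A leg vertex at distance $t$ from the center is at distance $t+\frac12$ from $x$. It is at distance at least $2t$ from the later vertices of its leg, and at least $t+1$ from $r$ and the other legs. So the $j$th vertex of a leg favors $x$ unless one of the first $j$ vertices of that leg is drawn.

Let $F$ be the fraction of leg vertices that favor $x$, so that $Y=(1-F)/2$. For $\lambda<\lambda_+$ and $m\le2\lambda k$,
\[
\mathbb EF=\frac1k\sum_{j=1}^k\Bigl(1-\frac{j}{2k^2}\Bigr)^m\ge\psi_+(\lambda)-o(1),\qquad\text{and}\qquad\psi_+(\lambda)>\theta .
\]
Changing one draw changes $F$ by at most $1/k$. Hence $q=1-o(1)$ and $Q>2\lambda k$.

\smallskip\noindent\textbf{Stars attain the lower bound.}
Keep only the first vertex of each leg. Again $k\le\gamma\le k+1$, and the domain has $K=k+3$ points. In any configuration, let $c_a$ be the number of members of $W$ at $a$, and put $y_a=\ell c_a/h$. A voter is captured only if no member of $W$ at her own position is drawn. Let $Z$ count the voters for whom this happens.

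The function $y\psi_-(y)$ is concave and at least $ye^{-y}$. By Jensen's inequality,
\[
\mathbb EZ\le\frac h\ell\sum_ay_ae^{-y_a}\le c\,\psi_-\Bigl(\frac{\ell c}{hK}\Bigr)\le c\,\psi_-\Bigl(\frac{\ell}{2K}\Bigr).
\]
The events that two different positions are missed are negatively correlated, so $\operatorname{Var}Z\le\sum_ac_a^2e^{-y_a}\le hc/\ell\le2c^2/\ell$. By Chebyshev's inequality, $\beta(\ell)\to0$ when $\ell\ge2\lambda'k$ with $\lambda'>\lambda_-$ fixed. Lemma~\ref{lem:blocks} with a large fixed $J$ gives $Q\le(2\lambda_-+o(1))k$.

\smallskip\noindent\textbf{The ratio.}
It suffices to show $\psi_+(e\lambda)\le\psi_-(\lambda)$. For $\lambda\ge1$ this is immediate. For $\lambda\le1$, Jensen's inequality gives $\psi_+(e\lambda)=\int_0^1(e^{-et})^\lambda dt\le\psi_+(e)^\lambda\le e^{-\lambda}$.
\end{proof}

\section{Responsive Mechanisms}\label{sec:responsive}

Liveness only concerns honest voters who agree on everything. The appeal of $\SQ$ is that it can act on partial agreement. Call a mechanism \emph{responsive with error $\eps$} if on every instance, with probability at least $1-\eps$, its outcome lies in every halfspace that contains all honest voters. In multiple referenda, this means that each issue on which they are unanimous is decided their way. Responsiveness implies liveness.

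Define $Q^{\mathrm{res}}$ like $Q$, with responsiveness in place of liveness.

\begin{theorem}\label{thm:resp}
Let $0<\sigma<1/3$.
\begin{itemize}
\item Let $\kappa<\infty$, $\sigma<\tau<1-2\sigma$ and $0<\eta<\frac12\min\{\tau-\sigma,\,1-2\sigma-\tau\}$. Then $\SQ$ is safe and responsive with error $\frac2\eta e^{-\eta m/(4\kappa)}$, even if the sybils choose their behavior after seeing $H^+$.
\item If $m\le\sigma\kappa$, then for all large $n$ no mechanism is responsive with error $1/4$.
\end{itemize}
Hence $Q^{\mathrm{res}}=\Theta(\kappa)$, with constants depending only on $\sigma$, and $\SQ$ attains this order.
\end{theorem}

There may be infinitely many halfspaces, so we cannot take a union bound over them. Instead we use one random event that involves neither the halfspaces nor the sybils.

\begin{proof}
Put $t=\eta h/(4\kappa)$. For $v\in H$, let $T_v$ consist of the $\lfloor t\rfloor+1$ honest voters whose positions she likes best, with ties between voters at one position broken in a fixed way. Call $v$ \emph{isolated} if $T_v\cap H^+=\emptyset$. This has probability at most $e^{-tm/h}$. By Markov's inequality, at most $\eta h/2$ voters are isolated, except with the stated error probability. Assume that this is so.

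Let $C$ be any halfspace. Let $E$ be the set of honest voters $v$ in $C$ who are counted for some point $x_v\notin C$. Draw an arc $v\to u$ within $E$ if $v$ prefers the position of $u$ to $x_v$. Every vertex has a loop, and the positions of an independent set are distinct and lured by the points $x_v$. By Lemma~\ref{lem:turan}, at most $2\kappa t=\eta h/2$ vertices have out-degree at most $t$. Any other $v\in E$ prefers all of $T_v$ to $x_v$, and so is isolated. Thus $|E|\le\eta h$.

\smallskip\noindent\textbf{Safety.}
If $C$ is conservative and contains at least $h/2$ honest voters, then
\[
w(A\setminus C)\le|S|+h/2+\eta h\le\bigl(\tfrac{1+\sigma}{2}+\eta\bigr)n\le\tfrac{1+\tau}{2}\,n .
\]
By \eqref{eq:sq} the outcome lies in $C$. It is therefore safe, by Observation~\ref{obs:half}.

\smallskip\noindent\textbf{Responsiveness.}
Let $C$ contain all honest voters. The conservative case was just covered. Otherwise $w(C)\ge(1-\sigma-\eta)n>(1+\tau)n/2$, and \eqref{eq:sq}, applied to $A\setminus C$, puts the outcome in $C$.

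\smallskip\noindent\textbf{Lower bound.}
Choose a halfspace $C$ and baits $X$ that lure a set $U\subseteq C$ with $m\le\sigma|U|$. Add $r$ to $X$ if $r\notin C$, and let $\pi$ be uniform on $U$. Then $Y\le m/|U|\le\sigma$, so $q=1$. As $A\setminus C$ is a halfspace, a responsive mechanism satisfies the hypothesis of Lemma~\ref{lem:attack}. It therefore leaves $C$ with probability at least $3/4-o(1)$ on an instance whose honest voters all lie in $C$, a contradiction.
\end{proof}

\section{Specific Domains}\label{sec:domains}

\begin{proposition}\label{prop:domains}
The following hold under every tie-breaking order.
\begin{itemize}
\item On a line, $\kappa=1$. On a tree with finitely many edges and $p$ leaves, $\kappa\le p-1$.
\item On the grid $\{0,\dots,M\}^d$, we have $\frac12(M+1)^{d-1}-1\le\kappa\le(M+1)^{d-1}$. On $\mathbb R^d$ with $d\ge2$, $\kappa=\infty$.
\item In every domain contained in $\mathbb R^d$, $\gamma\le3^d$.
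\item On $\{0,1\}^d$ with $d\ge3$, we have $2^{\lfloor(d-1)/16\rfloor}\le\gamma\le2^{(0.401+o(1))d}$.
\end{itemize}
\end{proposition}
\begin{proof}
\textbf{Lines and trees.}
All paths from a halfspace $C$ to its complement pass through one boundary point. If $u'\in C$ lies on the path from $u$ to that point, then $u$ is closer to $u'$ than to any bait. So a lured set has at most one point on the path from the boundary to each leaf in $C$. At least one leaf is outside $C$. In the same way, a half-line contains at most one point of a lured set.

\smallskip\noindent\textbf{Grids.}
Let $C$ be defined by coordinate $j$. If two points of $C$ differ only in that coordinate, then one of them is closer to the other than to any bait. This gives the upper bound. For the lower bound, let $U$ be the set of nonzero grid points with first coordinate $0$ and even coordinate sum. They are at distance at least $2$ from each other and from $r$, so they are lured by their translates by the first unit vector. The same sets are lured in $\mathbb R^d$, for every $M$.

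\smallskip\noindent\textbf{One bait in $\mathbb R^d$.}
Let $x$ lure $U$. For distinct $u,u'\in U$ put $y=u-x$ and $y'=u'-x$, labeled so that $\|y\|\ge\|y'\|$. Then $\|y-y'\|\ge\|y\|$, and so
\[
\Bigl\|\frac{\|y'\|}{\|y\|}\,y-y'\Bigr\|\ge\|y-y'\|-(\|y\|-\|y'\|)\ge\|y'\| .
\]
The normalized vectors are thus at pairwise distance at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $|U|\le3^d$.

\smallskip\noindent\textbf{Multiple referenda.}
Hamming distance is squared Euclidean distance. So in a triangle $x,u,u'$ as above, $uu'$ is a longest Euclidean side, and the angle at $x$ is at least $60^\circ$. Hence $\gamma$ is at most the Euclidean kissing number, which is at most $2^{(0.401+o(1))d}$~\cite{KL}.

The lower bound is a Gilbert--Varshamov argument. Let $g=\lfloor(d-1)/16\rfloor$. A random $2g$-subset of $\{2,\dots,d\}$ shares at least $g$ elements with a given one with probability at most $\binom{2g}{g}(2g/(d-1))^g\le2^{-g}$. Greedy selection thus gives $2^g$ such subsets, any two of which share fewer than $g$ elements. For each, take the vector that is zero exactly on that subset and on coordinate $1$. These vectors are at distance $2g+1$ from the all-ones vector. They are at distance at least $2g+2$ from each other and from $r$, so the all-ones vector lures them.
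\end{proof}

\begin{corollary}
Fix $0<\sigma<1/3$.
\begin{itemize}
\item On a tree with $p$ leaves, $Q\le Q^{\mathrm{res}}=O(p)$, and some trees have $Q=\Omega(p)$.
\item On $\mathbb R^d$ with $d\ge2$, $Q=O(3^d)$ but $Q^{\mathrm{res}}=\infty$.
\item With $d$ binary issues, $Q=2^{\Theta(d)}$ and $Q^{\mathrm{res}}=\Theta(2^d)$, and $Q^{\mathrm{res}}/Q$ grows exponentially in $d$.
\item With $d>16\lceil\log_2n\rceil$ binary issues, the impossibility in Theorem~\ref{thm:useless} applies whenever $3\sigma+\mu>1$.
\end{itemize}
\end{corollary}

On a line, Theorem~\ref{thm:resp} recovers the conclusion of \cite{MSST} that $3\sigma<1$ suffices. It gives exact safety for $\tau>\sigma$, whereas their theorem also covers $\tau=\sigma$ and gives $\alpha$-safety for each $\alpha>0$.

\section{Discussion and Outlook}\label{sec:discussion}

Under random participation and nearest-proxy delegation, median domains fall into three classes for $\sigma<1/3$. If $\kappa$ is finite, the status quo enforcing median is safe and responsive with boundedly many active honest voters. If only $\gamma$ is finite, boundedly many are enough for safety and liveness, but not for responsiveness. If $\gamma$ is infinite, the turnout threshold is the same as without delegation. For a designer, this means that the cost of bundling binary issues into one delegable ballot is exponential in their number.

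The general bounds use the preference orders only through the lure numbers and the fact that each position ranks itself first. They therefore also hold when the choice of a proxy follows another metric, or any other fixed order that depends on the voter's position and ranks it first.

Several questions remain open:
\begin{itemize}
\item \textbf{The exponent for referenda.} Theorem~\ref{thm:main} reduces the growth rate of $Q$ on $\{0,1\}^d$ to a kissing problem in Hamming space, for which our bounds do not match.
\item \textbf{Virtual proxies.} Our mechanisms act only after the delegations are made. How far can the quorum be lowered by offering a limited number of artificial ballots as proxies?
\item \textbf{Repeated votes.} Our lower bounds concern a single election. A sequence of small safe steps, each of which moves the status quo, might need fewer active voters.
\end{itemize}

\end{document}
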